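# Glivenko–Cantelli type theorems under k-wise independence: the exact error and an energy criterion

Claude

*Autonomous unpublished manuscript*

For a fixed distribution on a Polish space, a Borel-parametrized class of sets and an integer $k\ge2$, we determine the largest limiting uniform error, in probability, of the empirical measures of $k$-wise independent observations. The error vanishes if and only if narrow convergence, together with a bound on one suitable $k$-point energy, forces uniform convergence on the class. The error bound holds almost surely when the observations are also stationary, or are $(k+1)$-wise independent. For countable classes it is attained by a stationary ergodic sequence.

**Keywords:** Glivenko–Cantelli theorem, $k$-wise independence, narrow convergence, discrete energy.

## 1. Introduction and problem setting

Let $X_1,X_2,\dots$ be random variables with values in a Polish space $E$ and common distribution $P$. They are *$k$-wise independent* if any $k$ of them are independent; throughout, $k\ge2$ is an integer. A *configuration* is a finite sequence $x=(x_1,\dots,x_n)$ in $E$, and its empirical measure $P_x$ gives mass $1/n$ to each term. For a class $\mathscr C$ of Borel sets, put

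$$\Delta(x)=\sup_{C\in\mathscr C}|P_x(C)-P(C)|,\qquad \Delta_n=\Delta(X_1,\dots,X_n).$$

Salinetti and Wets [17, theorem 4.2] proved that $\Delta_n\to0$ a.s. when $E$ is locally compact, the observations are iid, and $\mathscr C$ is a *bicompact* class of closed sets with $P$-null boundaries. Bicompact means that $\mathscr C$ is compact for set convergence, and that convergence of its members entails convergence of the complements of their interiors. Their proof rests on a deterministic fact [17, proposition 3.3]: on such a class, narrow convergence to $P$ is uniform. See also [14].

The classes with this deterministic property were characterized by Billingsley and Topsøe [4], and the property is far from necessary for the sampling problem. For iid observations, necessary and sufficient conditions are due to Vapnik and Chervonenkis [21], Steele [18] and Talagrand [20]. Talagrand's obstruction is an atomless set of positive measure almost all of whose finite tuples are shattered. These conditions do not carry over to dependent observations [15].

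For dependent observations the standard sufficient condition is bracketing [5]: for each $\epsilon>0$, the class is covered by finitely many families $\{C\mid L\subset C\subset M\}$ with $P(M\setminus L)<\epsilon$. With Etemadi's strong law [6], this covers pairwise independent sequences. Bracketing also underlies the theorems of Adams and Nobel [1] and van Handel [9], which treat all distributions $P$ at once. Suzuki [19] studies anchored boxes under $k$-wise independence. We know of no published necessary and sufficient condition for a fixed $P$ and a finite $k$.

We obtain one by adding a single constraint to narrow convergence. For $W:E^k\to[0,\infty]$ and a configuration $x$ of length $n\ge k$, define the *energy*

$$U_W(x)=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\ \text{distinct}}W(x_{i_1},\dots,x_{i_k}).$$

Let $\delta(W)$ be the largest limiting value of $\Delta$ along deterministic configurations of growing length that converge narrowly to $P$ with bounded energy. The main result, theorem 4.3, states that for every Borel-parametrized class

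$$\lim_{n\to\infty}\ \sup_{k\text{-wise independent}}\mathbb E\,\Delta_n\;=\;\delta_k\;=\;\min_W\delta(W).\tag{1.1}$$

The minimum is over lower semicontinuous (lsc) $P^k$-integrable $W$. The number $\delta_k$ measures an obstruction in the spirit of Talagrand's (definition 3.1).

The bound $\limsup\Delta_n\le\delta_k$ holds a.s. for stationary $k$-wise independent sequences, and for all $(k+1)$-wise independent ones. Without one of these extra assumptions it can fail. For countable classes, some stationary ergodic $k$-wise independent sequence has $\Delta_n\to\delta_k$ a.s.

The classes of [17] satisfy $\delta(W)=0$ with $W=0$, so the theorem of Salinetti and Wets is a special case. The new condition is strictly weaker than bracketing, already for $k=2$, and it is different for each $k$.

Section 2 contains two duality facts. Section 3 proves the deterministic equality in (1.1), and section 4 gives the consequences for random observations.

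## 2. Preliminaries

We assume from now on that $\mathscr C$ is *Borel-parametrized*: $\mathscr C=\{C_\theta\mid\theta\in\Theta\}$, where $\Theta$ is a nonempty standard Borel space and $\{(\theta,x)\mid x\in C_\theta\}$ is Borel. Countable classes qualify. So do bicompact classes, since the relation $x\in F$ is closed for set convergence.

Let $\mathscr D$ consist of the members of $\mathscr C$ and their complements. Then $\Delta(x)=\sup_{D\in\mathscr D}(P_x(D)-P(D))$. Put

$$S_n(t)=\{x\in E^n\mid \{x_1,\dots,x_n\}\subset D\text{ for some }D\in\mathscr D\text{ with }P(D)\le t\}.$$

The sets $S_n(t)$ and $\{\Delta>\gamma\}$ are analytic, hence universally measurable. By the Jankov–von Neumann theorem, a parameter witnessing $\Delta(x)>\gamma$ can be chosen as a universally measurable function of $x$ [11, theorems 18.1 and 21.10]. All measures are taken to be complete, and $\|\cdot\|$ is the total variation norm.

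Fix a countable algebra $\mathscr U=\{B_1,B_2,\dots\}$ of sets with $P$-null boundaries that contains a base of open sets. Put

$$d(x)=\sum_i2^{-i}|P_x(B_i)-P(B_i)|.$$

Then $P_{x^j}\to P$ narrowly if and only if $d(x^j)\to0$. For pairwise independent observations, a variance computation gives

$$\mathbb E\,d(X_1,\dots,X_n)\le\frac1{2\sqrt n}.\tag{2.1}$$

For a finite measure $\sigma$ on $E^n$, we write $\sigma_I$ for its marginal on the coordinates in $I$. We write $\bar\sigma$ for the measure on $E^k$ defined by $\int W\,d\bar\sigma=\int U_W\,d\sigma$. For the law of $k$-wise independent observations, $\bar\sigma=P^k$. Comparing sampling with and without replacement gives

$$P_x^k(B)\le U_{1_B}(x)+k^2/n\qquad(x\in E^n,\ B\subset E^k\text{ Borel}).\tag{2.2}$$

The next two propositions are tools. The first passes from approximate to exact $k$-wise independence. Such results for bits are in [2,16]. The linear programming duality used below is standard [3], and the dual problem on general spaces is studied in [8]. We include a proof because we need constants that do not depend on the space.

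**PROPOSITION 2.1**

*For $n\ge k$ and $\epsilon>0$ there is $\rho>0$ with the following property. Let $Q=Q_1\otimes\dots\otimes Q_n$ be a product of probability measures on $E$. Let $\sigma$ be a finite measure on $E^n$ with $\|\sigma_I-Q_I\|\le\rho$ whenever $|I|=k$. Then some $k$-wise independent law $\lambda$ with marginals $Q_i$ satisfies $\sigma(B)\le\lambda(B)+\epsilon$ for all universally measurable $B$.*

*Proof*

Suppose first that $E$ is finite. For $c:E^n\to[0,1]$, let $v(c)\le1$ be the maximum of $\int c\,d\lambda$ over the $k$-wise independent laws with marginals $Q_i$. By linear programming duality there is $F=\sum_{|I|=k}f_I(x_I)$ with $F\ge c$ everywhere and $\int F\,dQ=v(c)$.

Let $J_i$ integrate the $i$th coordinate with respect to $Q_i$, and put $g_S=(\prod_{i\notin S}J_i)F$. Then $g_S\ge0$ and $\int g_S\,dQ\le1$. Expand the identity operator as $\prod_i(J_i+(1-J_i))$. Terms with more than $k$ factors $1-J_i$ annihilate $F$, which leaves Hoeffding's decomposition

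$$F=\sum_{S\subset T,\ |T|\le k}(-1)^{|T\setminus S|}g_S.$$

It has at most $L=3^n$ terms.

Put $\tau(s)=\sum_{|S|\le k}Q(g_S>s)$ and fix $R>1$. Since $\int_1^R\tau(s)\,ds\le L$, some $M\in[1,R]$ satisfies $M\tau(M)\le L/\log R$. Define

$$G=\sum_{S\subset T,\ |T|\le k}(-1)^{|T\setminus S|}\min(g_S,M)+(L+1)M\sum_{|S|\le k}1_{\{g_S>M\}}.$$

Where all these $g_S$ are at most $M$, we have $G=F$. Elsewhere $G\ge M\ge1$. Thus $G\ge c$. Since $F\ge0$, we also have

$$\int G\,dQ\le v(c)+(2L+1)M\tau(M).$$

Moreover, $G$ is a sum of functions of at most $k$ variables whose sup norms total at most $L(L+2)R$. Hence

$$\int c\,d\sigma\le\int G\,d\sigma\le v(c)+\frac{L(2L+1)}{\log R}+L(L+2)R\rho.$$

Choose $R$, and then $\rho$, so that the last two terms total at most $\epsilon$. The minimax theorem gives one $\lambda$ that serves for every $c$.

For general $E$, choose a compatible totally bounded metric and finite Borel partitions whose mesh tends to $0$. Apply the finite case to the cells of the $j$th partition. Lift the resulting law to a law $\lambda^j$ on $E^n$ by drawing the coordinates, given their cells, independently from the conditioned measures $Q_i$. Each $\lambda^j$ is $k$-wise independent with marginals $Q_i$. The sequence is therefore tight, and a narrow cluster point $\lambda$ has the same properties.

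If $H$ is compact and $H_r$ is its closed $r$-neighborhood, then $\sigma(H)\le\lambda^j(H_r)+\epsilon$ for large $j$. Pass to the cluster point and let $r\downarrow0$ to get $\sigma(H)\le\lambda(H)+\epsilon$. Inner regularity finishes the proof. □

The second proposition adapts Kellerer's capacity method for marginal problems [12].

**PROPOSITION 2.2**

*Let $B\subset E^N$ be analytic, $N\ge k$ and $a>0$. Suppose that every measure $\sigma$ carried by $B$ with $\bar\sigma\le P^k$ has mass at most $a$. Then there is a bounded Borel $W\ge0$ with $U_W\ge1$ on $B$ and $\int W\,dP^k\le2a$.*

*Proof*

For $H\subset E^N$, let $\kappa(H)$ be the infimum of $\int W\,dP^k$ over Borel $W\ge0$ with $U_W\ge1$ on $H$. Truncation at $N^k$ preserves this constraint, so we may assume $W\le N^k$. Clearly $\kappa$ is monotone and at most $1$.

Let $H_m\uparrow H$, and choose $W_m$ for $H_m$ with integral at most $\kappa(H_m)+1/m$. By weak compactness in $L^2(P^k)$ and Mazur's lemma, some convex combinations $V_m$ of $W_m,W_{m+1},\dots$ converge a.e. The function $W=\limsup V_m$, defined everywhere, has $U_W\ge1$ on $H$. Hence $\kappa(H)=\lim\kappa(H_m)$.

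Next, if $U_W\ge1$ on $H$, then $(1+\epsilon)W$ has an lsc majorant $W'$ with nearly the same integral. The set $\{U_{W'}>1\}$ is open and contains $H$. So $\kappa$ is outer regular.

Choquet's theorem [11, theorem 30.13] says that a set function with these properties takes, on an analytic set, the supremum of its values on compact subsets. It therefore suffices to prove $\kappa(H)\le a$ for nonempty compact $H\subset B$.

On $C(H)$ consider the sublinear functional

$$p(u)=\inf\Big\{\int W\,dP^k\ \Big|\ W\ge0\text{ bounded and continuous},\ U_W\ge u\text{ on }H\Big\}.$$

By Hahn–Banach there is a linear $\ell\le p$ with $\ell(1)=p(1)$. It is positive, since $p(u)=0$ for $u\le0$, so it is a measure $\sigma$ on $H$. The inequalities $\ell(U_W)\le\int W\,dP^k$ say that $\bar\sigma\le P^k$. Thus $\kappa(H)\le p(1)=\sigma(H)\le a$. □

## 3. Uniform convergence of configurations with bounded energy

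We begin with the obstruction to uniform convergence.

**DEFINITION 3.1**

A Borel set $A$ with $P(A)>0$ is *$k$-captured at level $t$* if the following holds. For all $n$ and $\epsilon>0$, some $k$-wise independent vector $(Y_1,\dots,Y_n)$ with marginals $P(\cdot\mid A)$ lies in $S_n(t)$ with probability greater than $1-\epsilon$. We put

$$\delta_k=\sup\big(\{0\}\cup\{P(A)-t\mid A\text{ is }k\text{-captured at level }t\}\big).$$

**PROPOSITION 3.2**

*For each $\eta>0$ and all large $n$, some $k$-wise independent vector $X\in E^n$ with marginals $P$ satisfies $\operatorname{Prob}(\Delta(X)>\delta_k-\eta)>1-\eta$.*

*Proof*

We may assume $\delta_k>0$. Choose $A$, $k$-captured at level $t$, with $P(A)-t>\delta_k-\eta/2$. Choose $Y$ as in the definition, with $\epsilon=\eta/2$. Independently of $Y$, toss $n$ independent coins with success probability $P(A)$. Put $X_i=Y_i$ at a success, and otherwise draw $X_i$ independently from $P(\cdot\mid E\setminus A)$.

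Conditioning on the coins shows that $X$ is $k$-wise independent with marginals $P$. When $Y\in S_n(t)$, the error $\Delta(X)$ is at least the proportion of successes minus $t$. The weak law of large numbers completes the proof. □

The converse is the central step. It extracts a captured set from any family of bad random configurations with dominated $k$-point marginals. Locating an obstruction by weak compactness is an idea also used in [1,9,20]. Here the joint laws have to be carried through the limit as well.

**PROPOSITION 3.3**

*Let $\gamma>0$ and $K<\infty$. Let $\sigma_j$ be probability measures on $E^{N_j}$, with $N_j\to\infty$, such that*

$$\bar\sigma_j\le KP^k,\qquad \sigma_j(\Delta>\gamma)=1,\qquad\int d(x)\,\sigma_j(dx)\to0.$$

*Then for each $\eta>0$ there are $A$ and $t$, with $P(A)>0$ and $P(A)-t\ge\gamma-\eta$, that have the following property.*

$(*)$ *For all $n$, all $\epsilon>0$ and all probability measures $Q_1,\dots,Q_n\ll P(\cdot\mid A)$, some $k$-wise independent vector with marginals $Q_i$ lies in $S_n(t)$ with probability greater than $1-\epsilon$.*

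*In particular, $\delta_k\ge\gamma$.*

*Proof*

*Step 1: the set $A$.* Select measurably $D(x)\in\mathscr D$ with $P_x(D(x))-P(D(x))>\gamma$. Let $m_x$ be the restriction of $P_x$ to $D(x)$, and put

$$z(x)=\big((m_x(B))_{B\in\mathscr U},\,P(D(x))\big)\in Z:=[0,1]^{\mathscr U}\times[0,1].$$

The space $Z$ is compact and metrizable. Along a subsequence, the laws of $z$ under $\sigma_j$ converge narrowly to a law $\Lambda$.

Since $m_x\le P_x$ and $d\to0$ in mean, $\Lambda$ is carried by the closed set $Z_0$ of pairs $(m,s)$ such that $m$ is finitely additive, $m\le P$ on $\mathscr U$, and $m(E)-s\ge\gamma$. Such an $m$ extends uniquely to a measure $hP$ with $0\le h\le1$. We write the points of $Z_0$ as $(h,s)$.

The formula

$$\|h-h'\|_1=\sup_{B\in\mathscr U}\big[(m-m')(B)-(m-m')(E\setminus B)\big]$$

shows that closed $L^1$-balls give closed subsets of $Z_0$. Since $L^1(P)$ is separable, there is $(h_0,s_0)\in Z_0$ such that all the closed sets

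$$V_r=\{(h,s)\in Z_0\mid \|h-h_0\|_1\le r,\ |s-s_0|\le r\},\qquad r>0,$$

have positive $\Lambda$-measure. Otherwise countably many null sets would cover $Z_0$.

Put $A=\{h_0>0\}$ and $t=s_0+\eta$. Then $P(A)\ge\int h_0\,dP\ge s_0+\gamma$.

*Step 2: approximating the product measure.* Fix $n$, $\epsilon$ and $Q=Q_1\otimes\dots\otimes Q_n$ as in $(*)$. By adding coordinates we may assume $n\ge k$. Take $\rho<\epsilon/2$ from proposition 2.1, applied with $\epsilon/2$. It suffices to find a measure $\sigma$ carried by $S_n(t)$ with

$$\|\sigma_I-Q_I\|\le\rho\qquad(|I|=k).\tag{3.1}$$

Indeed, such a $\sigma$ has mass at least $1-\rho$, and proposition 2.1 then gives $(*)$.

Since $Q_i\ll h_0P$, there are nonnegative $\mathscr U$-simple functions $g_i$ such that

$$R(h):=(g_1hP)\otimes\dots\otimes(g_nhP)$$

satisfies $\|R(h_0)-Q\|<\rho/4$. The map $R$ is bounded, and Lipschitz from the $L^1$ norm to total variation. Hence $\|R(h)-Q\|<\rho/2$ on $V_r$ for some $r<\eta$.

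Let $\varphi$ be the function $(1-l\operatorname{dist}(\cdot,V_r))^+$ on $Z$, normalized to have $\Lambda$-integral $1$. For large $l$ it vanishes where $s\ge t$, and the mixture $R^*=\int\varphi\,R(h)\,d\Lambda$ satisfies

$$\|R^*-Q\|<3\rho/4.\tag{3.2}$$

*Step 3: returning to configurations.* Define measures on $E^n$ by

$$\pi^j=\int\varphi(z(x))\,(g_1m_x)\otimes\dots\otimes(g_nm_x)\ \sigma_j(dx).$$

Each $\pi^j$ is carried by $S_n(t)$, because $m_x$ is carried by $D(x)$ and $P(D(x))<t$ wherever $\varphi(z(x))>0$. On a rectangle with sides in $\mathscr U$, the integrand is a continuous function of $z(x)$. Therefore $\pi^j\to R^*$ on all such rectangles.

Put $K_1=\sup\varphi\cdot\prod_i\sup g_i$. By (2.2), for $|I|=k$ and Borel $B\subset E^k$,

$$\pi^j_I(B)\le K_1\int P_x^k(B)\,\sigma_j(dx)\le K_1KP^k(B)+K_1k^2/N_j.$$

So $\pi^j_I$ is the sum of a measure $w^j_IP^k$, with $0\le w^j_I\le K_1K$, and a measure of mass at most $K_1k^2/N_j$.

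The indicators of the rectangles span a dense subspace of $L^2(P^k)$. It follows that $w_I^j$ converges weakly in $L^2(P^k)$ to the density of $R^*_I$. Apply Mazur's lemma to the vectors $(w^j_I)_{|I|=k}$, using only large $j$. It gives a convex combination $\sigma$ of the $\pi^j$ with $\|\sigma_I-R^*_I\|<\rho/4$ for every $I$. Together with (3.2), this proves (3.1). □

Duality turns this into a statement about individual configurations.

**PROPOSITION 3.4**

*For each integer $j\ge1$ there are $N\ge k$, $r>0$ and a bounded Borel $W_j\ge0$ on $E^k$, with $\int W_j\,dP^k\le4^{-j}$, such that every configuration $x$ of length at least $N$ satisfies*

$$d(x)\le r\ \text{ and }\ \Delta(x)>\delta_k+2/j\quad\Longrightarrow\quad U_{W_j}(x)\ge\tfrac12.$$

*Proof*

Put $a=4^{-j}/2$ and

$$H_N=\{y\in E^N\mid\Delta(y)>\delta_k+1/j,\ d(y)\le N^{-1/4}\}.$$

For all large $N$, every measure $\sigma$ carried by $H_N$ with $\bar\sigma\le P^k$ has mass at most $a$. Otherwise we could normalize a sequence of counterexamples and apply proposition 3.3 with $K=1/a$, obtaining $\delta_k\ge\delta_k+1/j$.

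Fix such an $N\ge\max(k,j^2,256)$. Proposition 2.2 gives $W_j$ with the stated integral bound and $U_{W_j}\ge1$ on $H_N$. Put $r=1/(2\sqrt N)$.

Let $x$ satisfy the hypotheses, and let $y$ be a random sample of $N$ of its terms, drawn without replacement. For each set $B$, the variable $P_y(B)$ has mean $P_x(B)$ and variance at most $1/(4N)$. Chebyshev's inequality, applied to a set witnessing $\Delta(x)>\delta_k+2/j$, gives

$$\operatorname{Prob}(\Delta(y)\le\delta_k+1/j)\le j^2/(4N)\le1/4.$$

Also $\mathbb E\,d(y)\le N^{-1/2}$, so $\operatorname{Prob}(d(y)>N^{-1/4})\le1/4$. Thus $y\in H_N$ with probability at least $1/2$, and $U_{W_j}(x)=\mathbb E\,U_{W_j}(y)\ge1/2$. □

**DEFINITION 3.5**

A *kernel of order $k$* is an lsc function $W:E^k\to[0,\infty]$ with $\int W\,dP^k<\infty$. A sequence of configurations $x^i$ is *$W$-regular* if the lengths tend to infinity, $P_{x^i}\to P$ narrowly, and $\sup_iU_W(x^i)<\infty$. We let $\delta(W)$ be the supremum of $\limsup_i\Delta(x^i)$ over all $W$-regular sequences.

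**THEOREM 3.6**

*The number $\delta_k$ is the minimum of $\delta(W)$ over the kernels of order $k$.*

*Proof*

Let $W$ be a kernel, and take a vector $X\in E^n$ from proposition 3.2 with $\eta<1/2$. By Markov's inequality and (2.1), each of the events

$$U_W(X)>1+4\int W\,dP^k,\qquad d(X)>2/\sqrt n$$

has probability at most $1/4$. Some realization avoids both and has $\Delta>\delta_k-\eta$. Letting $\eta\to0$ and $n\to\infty$ produces a $W$-regular sequence, so $\delta(W)\ge\delta_k$.

Now take the $W_j$ of proposition 3.4. The function $\sum_j2^jW_j$ is integrable, so it has an integrable lsc majorant $W$. Suppose that the lengths of the $x^i$ tend to infinity, $d(x^i)\to0$ and $\limsup\Delta(x^i)>\delta_k$. For every large $j$, proposition 3.4 gives an index $i$ with $U_W(x^i)\ge2^{j-1}$. The sequence is therefore not $W$-regular, and $\delta(W)\le\delta_k$. □

## 4. Glivenko–Cantelli type results

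All sequences of observations in this section have marginal distribution $P$.

**THEOREM 4.1**

*For every $\eta>0$, $\operatorname{Prob}(\Delta_n>\delta_k+\eta)\to0$, uniformly over all $k$-wise independent sequences. If such a sequence is stationary, or is $(k+1)$-wise independent, then $\limsup_n\Delta_n\le\delta_k$ a.s.*

*Proof*

Take $N$, $r$ and $W_j$ from proposition 3.4, with $2/j\le\eta$. For $n\ge N$, Markov's inequality and (2.1) give

$$\operatorname{Prob}(\Delta_n>\delta_k+\eta)\le\frac1{2r\sqrt n}+2\cdot4^{-j}.$$

Let $n\to\infty$ and then $j\to\infty$ to obtain the first assertion.

For a stationary sequence, $n\Delta_n$ is a subadditive process with $0\le\Delta_n\le1$. By Kingman's theorem [13], $\Delta_n$ converges a.s., and the limit is constant in the ergodic case. This use of subadditivity is Steele's [18]. By the first assertion, the limit is at most $\delta_k$.

Suppose finally that the sequence is $(k+1)$-wise independent. Let $0\le W\le b$ be Borel on $E^k$. For $0\le l\le k$, let $W^{(l)}$ be the function of $l$ variables obtained by integrating out the last $k-l$ variables with respect to $P$. Let $u_l$ be its average over the $l$-tuples of distinct indices from $X_1,\dots,X_n$. Then $u_l-u_{l-1}$ is an average, over distinct $i_1,\dots,i_{l-1}$, of the quantities

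$$\frac1{n-l+1}\sum_{i\notin\{i_1,\dots,i_{l-1}\}}\Big[W^{(l)}(X_{i_1},\dots,X_{i_{l-1}},X_i)-W^{(l-1)}(X_{i_1},\dots,X_{i_{l-1}})\Big].$$

Any two brackets in this sum are orthogonal, since together they involve only $l+1\le k+1$ observations. Hence

$$\mathbb E\Big|U_W(X_1,\dots,X_n)-\int W\,dP^k\Big|\le\frac{kb}{\sqrt{n-k+1}}.$$

This bound and (2.1) are summable along the cubes. Since $W$ is bounded and the ratio of consecutive cubes tends to $1$, we get $U_W\to\int W\,dP^k$ and $d\to0$ a.s. along all $n$. Take $W=W_j$, whose integral is less than $1/2$. Proposition 3.4 gives $\limsup\Delta_n\le\delta_k+2/j$ a.s. for every $j$. □

The bound is attained. For a stationary sequence, the difficulty is that one process must be bad at all scales at once.

**THEOREM 4.2**

*There are a $k$-wise independent sequence and integers $n_j\to\infty$ with $\Delta_{n_j}\to\delta_k$ in probability. If $\mathscr C$ is countable, there is a stationary ergodic $k$-wise independent sequence with $\Delta_n\to\delta_k$ a.s.*

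*Proof*

For the first assertion, concatenate independent vectors from proposition 3.2. Choose the $j$th with $\eta=1/j$, and at least $j$ times as long as all its predecessors together. The resulting sequence is $k$-wise independent. At the end of the $j$th vector, the error exceeds $\delta_k-2/j$ with probability at least $1-1/j$. Theorem 4.1 supplies the matching upper bound.

Now let $\mathscr C$ be countable. If $\delta_k=0$, an iid sequence will do, so assume $\delta_k>0$. For $0<\gamma<\delta_k$, condition long vectors from proposition 3.2 on the event $\{\Delta>\gamma\}$. The conditioned laws satisfy the hypotheses of proposition 3.3 with $K=2$. We can therefore choose pairs $(A_j,t_j)$ with property $(*)$ and $P(A_j)-t_j>\delta_k-1/j$.

Embed $E$ in a compact metric space $\bar E$, and use the induced metric. Let $(\zeta_i)_{i\in\mathbb Z}$ be iid, each $\zeta_i$ being a sequence of independent uniform variables. Use the first of these variables to generate an iid sequence $X^0$ with marginal $P$, and reserve two others for each stage $j\ge1$. At stage $j$ we construct a $k$-wise independent sequence $X^j$ with marginal $P$, and a finite family $\mathscr D_j\subset\mathscr D$. Put $\mathscr D_0=\emptyset$.

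*The construction at stage $j$.* Choose a finite Borel partition $\Pi_j$ of $E$, of mesh at most $2^{-j}$, that refines the preceding partitions. Require that $A_j$ and all members of $\mathscr D_{j-1}$ be unions of cells.

For each finite word $(G_1,\dots,G_m)$ of cells of positive measure, fix a $k$-wise independent law on $E^m$ with marginals $P(\cdot\mid G_i)$. Require that, with probability greater than $1-1/j$, the coordinates with $G_i\subset A_j$ all lie in one $D\in\mathscr D$ with $P(D)\le t_j$. Property $(*)$ provides these coordinates, and the others can be drawn independently.

Use the first reserved variable to mark each integer, independently, with probability $j^{-2}$. The marks cut $\mathbb Z$ into finite blocks, each beginning with a mark. On each block, read the word of cells visited by $X^{j-1}$. Draw $X^j$ on that block from the corresponding law, using the second reserved variable at the mark.

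Given $X^{j-1}$ and the marks, any $k$ terms of $X^j$ are independent, and $X^j_i$ has law $P$ conditioned on the cell of $X_i^{j-1}$. Averaging over $X^{j-1}$, which is $k$-wise independent with marginal $P$, shows that $X^j$ has the same two properties.

The indices $1,\dots,j$ lie in one block with probability greater than $1-1/j$. Consequently the event

$$\{X^j_1,\dots,X^j_j\}\cap A_j\subset D\quad\text{for some }D\in\mathscr D\text{ with }P(D)\le t_j\tag{4.1}$$

has probability greater than $1-2/j$. Since $\mathscr D$ is countable, this remains true when $D$ is restricted to a suitable finite family. That family is $\mathscr D_j$.

*The limit.* The points $X_i^j$ and $X_i^{j-1}$ share a cell of $\Pi_j$, so $X_i^j$ converges a.s. in $\bar E$ to some $X_i$. The $k$-dimensional laws pass to the limit. Thus $X$ is $E$-valued a.s. and is $k$-wise independent with marginal $P$. It is a measurable shift-equivariant function of the iid sequence $\zeta$, hence stationary and ergodic.

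For every Borel $B$, $1_B(X_i^l)\to1_B(X_i)$ in mean as $l\to\infty$. To see this, approximate $1_B$ in $L^1(P)$ by a bounded continuous function, and note that all these variables have law $P$. When $B=A_j$ or $B\in\mathscr D_j$, the indicator $1_B(X^l_i)$ is constant for $l\ge j$. So (4.1) also holds for $X$, with probability greater than $1-2/j$.

On that event, $\Delta_j\ge j^{-1}\sum_{i\le j}1_{A_j}(X_i)-t_j$. Therefore

$$\mathbb E\Delta_j\ge P(A_j)-t_j-2/j\ge\delta_k-3/j.$$

By Kingman's theorem and theorem 4.1, $\Delta_n\to\delta_k$ a.s. □

We now collect these results.

**THEOREM 4.3**

*Let $P$ be a probability measure on a Polish space, $\mathscr C$ a Borel-parametrized class, and $k\ge2$. Then (1.1) holds, and the following are equivalent.*

(i) *$\Delta_n\to0$ in probability for every $k$-wise independent sequence with marginal $P$.*

(ii) *$P(A)\le t$ whenever $A$ is $k$-captured at level $t$.*

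(iii) *There is a kernel $W$ of order $k$ such that $\Delta(x^i)\to0$ along every $W$-regular sequence.*

*These conditions imply that $\Delta_n\to0$ a.s. for every stationary $k$-wise independent sequence, and for every $(k+1)$-wise independent sequence, with marginal $P$. If $\mathscr C$ is countable, they are also equivalent to*

(iv) *$\Delta_n\to0$ a.s. for every stationary ergodic $k$-wise independent sequence with marginal $P$.*

*Proof*

Proposition 3.2 and theorem 4.1 give the first equality in (1.1), and theorem 3.6 gives the second. By definition 3.1 and theorems 3.6, 4.1 and 4.2, each of the listed conditions says that $\delta_k=0$. The a.s. assertions are part of theorem 4.1. □

Letting $k$ grow shows what must replace bicompactness in the iid setting of [17].

**COROLLARY 4.4**

*Let $\delta_\infty$ be the constant a.s. limit of $\Delta_n$ for iid observations. Then $\delta_k\downarrow\delta_\infty$. In particular, $\delta_\infty=0$ if and only if for each $\epsilon>0$ there is a kernel $W$, of some order, with $\delta(W)<\epsilon$.*

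*Proof*

The definition gives $\delta_{k+1}\le\delta_k$, and theorem 4.1 gives $\delta_\infty\le\delta_k$. By convexity, $\Delta(x)$ is at most the average of $\Delta$ over the $k$-term subconfigurations of $x$. Hence (1.1) gives $\delta_k\le\int\Delta\,dP^k$, and the right side tends to $\delta_\infty$. The last assertion follows from theorem 3.6. □

The next result computes $\delta_k$ for a family of classes of closed sets with null boundaries. The series that appears is Khintchine's. The second moment estimate in the proof is classical in metric Diophantine approximation; compare [7].

**PROPOSITION 4.5**

*Let $P$ be Lebesgue measure on $E=\mathbb R/\mathbb Z$, and let $\psi:\mathbb N\to(0,1/2]$ be nonincreasing with limit $0$. Let $\mathscr C$ consist of the sets*

$$C_q=\{x\mid\operatorname{dist}(qx,\mathbb Z)\le\psi(q)\},\qquad q\ge1.$$

*Then $\delta_k=0$ if $\sum_q\psi(q)^k<\infty$, and $\delta_k=1$ otherwise.*

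*Proof*

Put $p_q=P(C_q)=2\psi(q)$. Suppose that $\sum p_q^k<\infty$. By (2.2), every $k$-wise independent sample $X$ of size $n$ satisfies

$$\mathbb E\sup_{q>J}P_X(C_q)^k\le\sum_{q>J}p_q^k+k^2/n.$$

The weak law handles the first $J$ sets. So $\Delta_n\to0$ in probability, and $\delta_k=0$. This argument applies to any sequence of sets with $\sum_q P(C_q)^k<\infty$.

Suppose now that the series diverges. Let $q\le r$ and $g=\gcd(q,r)$. The set $C_r$ consists of $r$ arcs of length $p_r/r$, centered at the points $l/r$. As $l$ varies, $ql/r$ runs $g$ times through the multiples of $g/r$. Thus for each $y$, at most $p_qr+g$ of the points $l/r+y$ lie in $C_q$. Integrating over $y$ gives

$$P(C_q\cap C_r)\le p_qp_r+p_r\,g/r.\tag{4.2}$$

For each divisor $e$ of $r$, at most $e$ integers $q\le r$ have $r/g=e$. Using $k\ge2$, and then the monotonicity of $p_r$, we obtain

$$\sum_{q\le r\le M}(p_rg/r)^k\le\sum_{r\le M}p_r^k\sum_{e\mid r}\frac1e\le\sum_{e\ge1}\frac1{e^2}\sum_{r\le M}p_r^k\le2\sum_{r\le M}p_r^k.$$

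Fix $J$. Put $\Psi=\sum_{J\le q\le M}p_q^k$, and let $\Phi=\sum_{J\le q\le M}1_{C_q\times\dots\times C_q}$ on $E^k$. Then $\int\Phi\,dP^k=\Psi$. By (4.2) and Minkowski's inequality in $\ell^k$,

$$\Big(\int\Phi^2\,dP^k\Big)^{1/k}\le\Psi^{2/k}+(4\Psi+4J)^{1/k}.$$

Hence $\Phi/\Psi\to1$ in $L^2(P^k)$ as $M\to\infty$.

Choose $q\in[J,M]$ with probability $p_q^k/\Psi$, and then draw $n\ge k$ independent uniform points from $C_q$. The resulting vector lies in $S_n(p_J)$, and its $k$-dimensional marginals have density $\Phi/\Psi$. By proposition 2.1, $E$ is $k$-captured at level $p_J$. Since $p_J\to0$, we get $\delta_k=1$. □

For $\psi(q)=\frac12q^{-1/k}$ this gives $\delta_k=1$ and $\delta_{k+1}=0$. Thus $\Delta_n\to1$ a.s. for some stationary ergodic $k$-wise independent sequence, while $\Delta_n\to0$ a.s. for every stationary $(k+1)$-wise independent one.

For $\psi(q)=1/(2q)$ we have $\delta_2=0$, although two older conditions fail.

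- Narrow convergence is not uniform on this class, so the class is not contained in any of those treated in [17]. Indeed, the grid $\{l/q\mid0\le l<q\}$ lies in $C_q$, and its empirical measure converges narrowly to $P$.
- The class has no finite cover by brackets of size less than $1/2$. In such a cover, one bracket would contain $C_q$ for a set of primes $q$ with $\sum1/q=\infty$, and its lower set would be null. By (4.2), $P(C_q\cap C_r)\le2p_qp_r$ for distinct primes. The Cauchy–Schwarz inequality then shows that the union of these sets has measure at least $1/2$.

Finally, the extra assumptions in the a.s. part of theorem 4.1 cannot simply be dropped. The example uses Joffe's polynomial construction [10].

**EXAMPLE 4.6**

Let $F_m$ be the field with $q_m=2^{2^{m+2}}$ elements, and let $P$ be Haar measure on $E=\prod_{m\ge1}F_m^2$. For each $m$, select a fraction $2^{-m}$ of the polynomials over $F_m$ of degree less than $k$. For each selected $f$, put in $\mathscr C$ the set of points whose $m$th coordinate lies on the graph of $f$. Then $\sum_{C\in\mathscr C}P(C)^k\le\sum_m2^{-m}$, so $\delta_k=0$.

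Form a sequence from independent blocks of lengths $2^l$, $l\ge2$. When $2^m\le l<2^{m+1}$, all coordinates of the observations in block $l$ are independent and uniform, except for the $m$th coordinates $(a_i,b_i)$. For these, draw the $a_i$ independently and uniformly, and draw one uniform polynomial $f$ of degree less than $k$. Put $b_i=f(a_i)$ if $a_i$ has not occurred earlier in the block, and otherwise draw $b_i$ independently and uniformly. By polynomial interpolation, the sequence is $k$-wise independent with marginal $P$.

With probability at least $2^{-m-1}$, the polynomial $f$ is a selected one and the $a_i$ are distinct. The whole block then lies in one member of $\mathscr C$, and the error at its end is at least $1/2-1/q_m$. These events are independent, and there are $2^m$ of them for each $m$. By the second Borel–Cantelli lemma, $\limsup\Delta_n\ge1/2$ a.s.

The division of labor in [17], between a sampling condition and a deterministic uniformity property, thus yields an exact criterion once energy is taken into account. The order of the kernel is the order of independence that the class requires. We have proved attainment by a stationary sequence only for countable classes, and the compactness argument of proposition 3.3 gives no rate of convergence.

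## References

[1] T.M. Adams and A.B. Nobel, Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling, Ann. Probab. 38 (2010) 1345–1367.

[2] N. Alon, O. Goldreich and Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, Inform. Process. Lett. 88 (2003) 107–110.

[3] I. Benjamini, O. Gurel-Gurevich and R. Peled, On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261 (2012).

[4] P. Billingsley and F. Topsøe, Uniformity in weak convergence, Z. Wahrsch. Verw. Gebiete 7 (1967) 1–16.

[5] J. DeHardt, Generalizations of the Glivenko–Cantelli theorem, Ann. Math. Statist. 42 (1971) 2050–2055.

[6] N. Etemadi, An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete 55 (1981) 119–122.

[7] P.X. Gallagher, Metric simultaneous diophantine approximation II, Mathematika 12 (1965) 123–127.

[8] N.A. Gladkov, A.V. Kolesnikov and A.P. Zimin, The multistochastic Monge–Kantorovich problem, arXiv:2008.07926 (2020).

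[9] R. van Handel, The universal Glivenko–Cantelli property, Probab. Theory Related Fields 155 (2013) 911–934.

[10] A. Joffe, On a set of almost deterministic $k$-independent random variables, Ann. Probab. 2 (1974) 161–162.

[11] A.S. Kechris, *Classical Descriptive Set Theory* (Springer, New York, 1995).

[12] H.G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984) 399–432.

[13] J.F.C. Kingman, The ergodic theory of subadditive stochastic processes, J. Roy. Statist. Soc. B 30 (1968) 499–510.

[14] R. Lucchetti, G. Salinetti and R.J.-B. Wets, Uniform convergence of probability measures: topological criteria, J. Multivariate Anal. 51 (1994) 252–264.

[15] A.B. Nobel, A counterexample concerning uniform ergodic theorems for a class of functions, Statist. Probab. Lett. 24 (1995) 165–168.

[16] R. O'Donnell and Y. Zhao, On closeness to $k$-wise uniformity, arXiv:1806.03569 (2018).

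[17] G. Salinetti and R.J.-B. Wets, Glivenko–Cantelli type theorems: an application of the convergence theory of stochastic suprema, Ann. Oper. Res. 30 (1991) 157–168.

[18] J.M. Steele, Empirical discrepancies and subadditive processes, Ann. Probab. 6 (1978) 118–127.

[19] K. Suzuki, Bounded independence for the inverse star discrepancy, arXiv:2608.15865 (2026).

[20] M. Talagrand, The Glivenko–Cantelli problem, Ann. Probab. 15 (1987) 837–870.

[21] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.
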